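\documentclass[11pt,reqno]{amsart}

\usepackage{times,amssymb,amsthm,amsmath,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[left=1in,right=1in,top=1.3in,bottom=1.3in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{construction}{Construction}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bfH}{{\boldsymbol H}}
\newcommand{\bfM}{{\boldsymbol M}}
\newcommand{\bfU}{{\boldsymbol U}}
\newcommand{\bfX}{{\boldsymbol X}}
\newcommand{\bfY}{{\boldsymbol Y}}
\newcommand{\bfZ}{{\boldsymbol Z}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfPi}{{\boldsymbol\Pi}}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\cW}{{\mathscr W}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cT}{{\mathcal T}}
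\newcommand{\ee}{{\mathbb E}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\ML}{{\mathrm{ML}}}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[A short proof of strong secrecy for regular LDPC codes]{Regular LDPC codes on BMS wiretap channels:\\ A short proof of strong secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a binary memoryless symmetric wiretap channel in which the receiver's capacity exceeds the eavesdropper's. Pathegama and Barg proved that nested regular LDPC codes of length $n$ and logarithmic row weight approach the difference of the two capacities under maximum likelihood decoding, with $O(\log^2 n)$ bits of leakage. We give a short elementary proof of their theorem. The proof also gives more: for Gallager's ensemble with row weight $s$ satisfying $a\log n\le s=o(n)$, where $a$ depends only on the rate gap, the expected leakage is $O(n^{-2})$. These codes therefore attain \emph{strong secrecy}.
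\end{abstract}

\maketitle

\section{Introduction}

\subsection{The wiretap channel}
In Wyner's problem \cite{Wyner}, a sender $A$ maps a message $\bfM$ to a random word $\bfX\in\ff_2^n$. The receiver $B$ sees this word through $n$ uses of a channel $\cW_B$, and the eavesdropper $E$ sees it through $n$ uses of a channel $\cW_E$. Their observations are denoted by $\bfY$ and $\bfZ$. All channels in this note are binary-input memoryless symmetric (BMS). The receiver should recover $\bfM$ with vanishing error probability, and the \emph{leakage} $I(\bfM;\bfZ)$ should be small. Leakage $o(n)$ is called \emph{weak secrecy}, and leakage $o(1)$ is called \emph{strong secrecy} \cite{Maurer}.

The supremum of the rates at which both goals can be met is the secrecy capacity $C_s(\cW_B,\cW_E)$ \cite{Wyner,CK}. One says that $\cW_B$ is \emph{less noisy} than $\cW_E$ if, for a single channel use, $I(\bfU;\bfY)\ge I(\bfU;\bfZ)$ for every Markov chain $\bfU-\bfX-(\bfY,\bfZ)$. For symmetric channels related in this way, van Dijk \cite{vanDijk} showed that
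\begin{equation}\label{eq:Cs}
C_s(\cW_B,\cW_E)=C(\cW_B)-C(\cW_E),
\end{equation}
where $C(\cdot)$ is the Shannon capacity.

\subsection{Resolvability and LDPC coding schemes}
In \emph{coset coding}, the messages are the cosets of a linear code $\mC_E$ in a larger linear code $\mC_B$, and $\bfX$ is uniform on the chosen coset. Reliability is then a property of $\mC_B$. Secrecy follows if $\cW_E$ produces nearly the same output distribution from a random word of $\mC_E$ as from a random word of $\ff_2^n$. This is the \emph{resolvability} approach to secrecy \cite{HV,Hayashi06,BL}. Strong secrecy can also be obtained by universal hashing \cite{Hayashi11,HM}, or from the hash property of Muramatsu and Miyake \cite{MM}, a relaxation designed to accommodate sparse matrices.

Much of the work on coset schemes built from LDPC codes concerns erasures. Weak secrecy was studied in \cite{TDCMM}, and strong secrecy was obtained in \cite{Suresh,Subramanian} from duals of LDPC codes when $\cW_B$ is noiseless and $\cW_E$ is an erasure channel.

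The work closest to ours is that of Pathegama and Barg \cite[Theorems 3.5 and 4.2]{PB}. For any BMS channels with $C(\cW_B)>C(\cW_E)$, they showed that nested codes from Gallager's ensemble with row weight $\Theta(\log n)$ approach the rate $C(\cW_B)-C(\cW_E)$ with leakage $O(\log^2n)$. They asked whether these codes attain strong secrecy. Their proof first takes $\cW_E$ to be a binary symmetric channel (BSC) and passes to the syndrome of the noise. It then establishes a hashing inequality for the R\'enyi divergence, which is the main step, and combines it with a bound on the weight distribution. Finally, it transfers the result to other channels, using the theorem that the BSC is the least capable BMS channel of a given capacity. We know of no other proof of their result.

\subsection{Our results}
We reprove the theorem of \cite{PB} and answer that question (Theorem~\ref{thm:main}). Suppose that $C(\cW_B)>C(\cW_E)$ and that the row weight satisfies $a\log n\le s=o(n)$, where $a$ depends only on the gap to the rate $C(\cW_B)-C(\cW_E)$. We show that the expected leakage is $O(n^{-2})$. As in \cite{PB}, the receiver uses maximum likelihood (ML) decoding.

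The proof has two steps. By exchanging bits between neighboring parity checks, we show that a word whose weight is far from $0$ and $n$ is essentially no more likely to lie in a Gallager code than in a random even-weight linear code. The leakage is then bounded by a first moment, using $\ln x\le x-1$. This works for every BMS channel directly, so the syndrome reduction, the R\'enyi inequality, and the channel comparison are not needed. The rate of the code comes out of the same computation. Reliability is classical and is quoted from \cite{Gallager} in \cite{PB}; we prove it in the appendix to keep the note self-contained.

Several ingredients are borrowed. The separate treatment of words of very low and very high weight follows \cite{PB}. Bounding a divergence by a first moment on a typical event is standard in resolvability \cite{Hayashi06,HK}. Words of fixed weight are compared with Bernoulli vectors in the analysis of this ensemble in \cite{MRRSW,PB}. Swapping within pairs of coordinates is a familiar device for such words, see for instance \cite{KST}, and the spectrum of Gallager's ensemble was compared with that of random even-weight codes in \cite{BKSRY}. Our contribution is the switching argument of Proposition~\ref{prop:switch}, together with the observation that a first moment then suffices.

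\section{Preliminaries}\label{sec:prelim}

Logarithms are to base 2, $h$ is the binary entropy function, $|v|$ is the Hamming weight, and $\cE\subset\ff_2^n$ is the set of words of even weight. We fix a number $\gamma\in(0,1)$, which will be the gap between the rate of a code and the capacity of a channel.

Let $P^{\ML}_{\cW}(\mC)$ be the ML error probability of a code $\mC$ on a channel $\cW$, with ties counted as errors. The rate of a coset scheme is $R(\mC_B,\mC_E)=(\dim\mC_B-\dim\mC_E)/n$. Its ML error probability $P^{\ML}(\mC_B/\mC_E)$ is at most $P^{\ML}_{\cW_B}(\mC_B)$, because the codeword determines the coset. We write $L(\mC_B,\mC_E)$ for the maximum of $I(\bfM;\bfZ)$ over all distributions of the message.

\subsection{Posterior probabilities}
A BMS channel is given by two densities $\cW(z|0),\cW(z|1)$ and a measure-preserving involution $z\mapsto\bar z$ of the output alphabet such that $\cW(\bar z|0)=\cW(z|1)$. For discrete outputs, integrals below are sums. For a nonempty set $S\subseteq\ff_2^n$ put
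\[
Q_S(z)=\frac1{|S|}\sum_{x\in S}\cW^n(z|x),\qquad Q=Q_{\ff_2^n},\qquad \pi(x|z)=\frac{\cW^n(z|x)}{2^nQ(z)}.
\]
Thus $\pi(\cdot|z)$ is the posterior distribution of a uniform input. Let $\bfZ_0\sim\cW^n(\cdot|0)$ be independent of the choice of the code, and let $\bpi=\pi(\cdot|\bfZ_0)$. This random probability measure on $\ff_2^n$ is a product of i.i.d.\ random measures $\bpi_1,\dots,\bpi_n$ on $\ff_2$. Define the \emph{typical event}
\[
\cT=\big\{2^{-n(1-C(\cW)+\gamma/2)}\le\bpi(0)\le 2^{-n(1-C(\cW)-\gamma/2)}\big\}.
\]

\begin{lemma}\label{lem:post}
Let $\cW$ be a BMS channel. Then
\begin{enumerate}
\item[(a)] $\Pr(\cT^c)\le 2^{-\Omega(n)}$;
\item[(b)] $\ee[\bpi(v)\ind_\cT]\le 2^{-n(1-C(\cW)-\gamma/2)}$ for every $v\in\ff_2^n$;
\item[(c)] if $C(\cW)<1$, then $\ee|2\bpi(\cE)-1|\le 2^{-\Omega(n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variables $-\log\bpi_i(0)$ are i.i.d.\ and nonnegative, with mean $1-C(\cW)$. They have a finite exponential moment, since $\ee[1/\bpi_i(0)]\le2$. Apply the Chernoff bound.

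(b) We have $\cW^n(z|0)\pi(v|z)=\cW^n(z|v)\pi(0|z)$. Integrate this over the typical outputs $z$, using the upper bound on $\pi(0|z)$ and $\int\cW^n(z|v)\,dz=1$.

(c) Since $2\bpi(\cE)-1=\prod_i(\bpi_i(0)-\bpi_i(1))$, the expectation equals $\mu^n$, where $\mu=\ee|\bpi_1(0)-\bpi_1(1)|\le1$. If $\mu=1$, then the output determines the input, and $C(\cW)=1$.
\end{proof}

\subsection{LDPC codes}
Let $n=bs$ and cut the coordinates into $b$ consecutive \emph{blocks} of size $s$. Let $F$ be the $b\times n$ matrix that maps a word to the parities of its blocks. A \emph{layer} is a matrix $F\bfPi$, where $\bfPi$ is a uniformly random $n\times n$ permutation matrix. For $R\in(0,1)$, a matrix $\bfH$ from Gallager's ensemble $\cG(n,R,s)$ \cite{Gallager} is a stack of $\ell=\lceil(1-R)s\rceil$ independent layers, and its code is $\mC=\ker\bfH$.

Define $\tau\in(0,1/4)$ by $h(2\tau)=\gamma/64$, and let $a(\gamma)=12/\tau$. Throughout, $n$ tends to infinity along a sequence of lengths, and $s=s(n)$ satisfies
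\begin{equation}\label{eq:s}
s\mid n,\qquad a(\gamma)\log n\le s=o(n).
\end{equation}
Implied constants may depend on the channels, the rates, $\gamma$, and this sequence.

Put $r=\ell(b-1)$. Then $r<\ell b\le n$ and $r=(1-R)n+o(n)$. The rows of every layer add up to the all-ones vector, so
\begin{equation}\label{eq:rank}
\mC\subseteq\cE\qquad\text{and}\qquad \Delta(\bfH):=r+1-\rank\bfH\ge0.
\end{equation}
Finally, let $\Gamma$ be the set of words of weight less than $\tau n$ or greater than $(1-\tau)n$. The entropy bound on the volume of a ball gives $|\Gamma|\le2^{1+\gamma n/64}$.

\section{Resolvability of LDPC codes on BMS channels}

This section contains the whole secrecy argument.

\subsection{Plan of the proof}
The leakage is controlled by the posterior mass of the code, as the following standard lemma shows.

\begin{lemma}\label{lem:leak}
For a coset scheme with $\mC_E=\mC$ and a BMS channel $\cW_E=\cW$,
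\[
L(\mC_B,\mC)\le D(Q_\mC\|Q)=\ee_{\bfZ_0}\log\frac{2^n\bpi(\mC)}{|\mC|}.
\]
\end{lemma}

\begin{proof}
Applying $z\mapsto\bar z$ on the support of $x$ turns $Q_S$ into $Q_{S+x}$ and fixes $Q$. Hence $D(Q_{\mC+x}\|Q)$ does not depend on $x$, and $I(\bfM;\bfZ)=D(Q_\mC\|Q)-D(P_\bfZ\|Q)\le D(Q_\mC\|Q)$. For $x\in\mC$, the same map fixes the function $Q_\mC/Q=2^n\pi(\mC|\cdot)/|\mC|$. Therefore $\log(Q_\mC/Q)$ has the same mean under every $\cW^n(\cdot|x)$ with $x\in\mC$, which gives the equality.
\end{proof}

We will bound the logarithm by a linear function of $\bpi(\mC)=\sum_v\bpi(v)\ind\{v\in\mC\}$. After that, all we need to know about the ensemble is the probability that a given word is a codeword.

\subsection{Technical results}
We begin with this probability.

\begin{proposition}\label{prop:switch}
Assume \eqref{eq:s} and let $\bfH\sim\cG(n,R,s)$. For every $v\notin\Gamma$,
\[
\Pr(\bfH v=0)\le K2^{-r},\qquad\text{where } K=e^{4/n^2}.
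\]
\end{proposition}

\begin{proof}
Consider one layer. The word $\bfy=\bfPi v$ is uniform among the words of weight $w=|v|$.

Let $t=\lfloor s/2\rfloor\ge s/3$. Given a word $y$ and $j\in\{1,\dots,b-1\}$, compare the last $t$ bits of block $j$ with the first $t$ bits of block $j+1$. All these strings occupy disjoint positions. Call $j$ \emph{frozen} if its two strings are equal, and let $f(y)$ be the number of frozen $j$. If $j$ is not frozen, the \emph{switch} at $j$ exchanges the entries of the two strings at the first place where they differ.

A switch changes neither the weight nor the places where the strings differ. The switches are therefore commuting involutions, and they partition the words of weight $w$ into orbits. The switch at $j$ adds $u_j+u_{j+1}$ to $Fy$, where $u_1,\dots,u_b$ are the unit vectors of $\ff_2^b$. These $b-1$ vectors are linearly independent, so the orbit of $y$ consists of $2^{b-1-f(y)}$ words with distinct images under $F$. At most one of the images is zero, and hence
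\begin{equation}\label{eq:layer}
\Pr(F\bfy=0)\le2^{-(b-1)}\,\ee\,2^{f(\bfy)}.
\end{equation}

Now let $\bfy'$ have i.i.d.\ Bernoulli$(q)$ entries, where $q=w/n\in[\tau,1-\tau]$. In $\bfy'$ the indices $j$ are frozen independently, each with probability
\[
(1-2q(1-q))^t\le(1-\tau)^t\le2^{-\tau s/3}\le n^{-4}.
\]
The most likely weight of $\bfy'$ is $w$, so $\Pr(|\bfy'|=w)\ge1/(n+1)$. Conditioned on this event, $\bfy'$ is distributed as $\bfy$. Since $2^f-1\ge0$,
\begin{equation}\label{eq:cond}
\ee\big[2^{f(\bfy)}-1\big]\le(n+1)\,\ee\big[2^{f(\bfy')}-1\big]\le(n+1)\big((1+n^{-4})^b-1\big)\le4bn^{-3}.
\end{equation}
The layers are independent and $\ell b\le n$, so \eqref{eq:layer} and \eqref{eq:cond} give $\Pr(\bfH v=0)\le2^{-r}(1+4bn^{-3})^\ell\le K2^{-r}$.
\end{proof}

\begin{theorem}\label{thm:res}
Let $\cW$ be a BMS channel and let $C(\cW)+\gamma\le R<1$. Assume \eqref{eq:s}, and let $\bfH\sim\cG(n,R,s)$ and $\mC=\ker\bfH$. Then
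\[
\ee\big[D(Q_\mC\|Q)+\Delta(\bfH)\big]=O(n^{-2}).
\]
\end{theorem}

\begin{proof}
Since $2^n/|\mC|=2^{\rank\bfH}$, Lemma~\ref{lem:leak} shows that the left-hand side equals $\ee\log(2^{r+1}\bpi(\mC))$. For each value of $\bfZ_0$, Proposition~\ref{prop:switch} and the inclusion $\mC\subseteq\cE$ give
\[
\ee_\bfH\big[2^{r+1}\bpi(\mC)\big]\le2K\bpi(\cE)+2^{r+1}\bpi(\Gamma).
\]
On $\cT$ use $\log x\le(x-1)\log e$, and on $\cT^c$ use $\log(2^{r+1}\bpi(\mC))\le n$. As $\cT$ depends only on $\bfZ_0$, we obtain
\[
\ee\log\big(2^{r+1}\bpi(\mC)\big)\le n\Pr(\cT^c)+\Big(K-1+K\,\ee|2\bpi(\cE)-1|+2^{r+1}\,\ee[\bpi(\Gamma)\ind_\cT]\Big)\log e.
\]
Here $K-1=O(n^{-2})$, and the other three terms are exponentially small by Lemma~\ref{lem:post}. Two of them are covered by parts (a) and (c), and part (b) gives
\[
2^{r+1}\,\ee[\bpi(\Gamma)\ind_\cT]\le2^{r+1}|\Gamma|\,2^{-n(1-C(\cW)-\gamma/2)}\le2^{-\gamma n/2+\gamma n/64+o(n)}.\qedhere
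\]
\end{proof}

\begin{remark}
In \cite[Lemma 3.3]{PB}, conditioning on the weight multiplies the bound for each of the $\Theta(\log n)$ layers by $\sqrt{2n}$. This is where the leakage $O(\log^2n)$ comes from. In \eqref{eq:cond}, the cost of conditioning falls only on an error term.
\end{remark}

\begin{remark}
For a BSC, $\bfZ_0$ is the noise vector, and $\bpi(\mC)$ is the probability of its syndrome. The divergence of the syndrome from the uniform distribution on $\ff_2^{\ell b}$ therefore has ensemble average $\ee\log(2^{\ell b}\bpi(\mC))=\ell-1+O(n^{-2})$. This recovers \cite[Theorem 3.4]{PB} in a sharp form. The term $\ell-1$ counts redundant parity checks and does not contribute to the leakage.
\end{remark}

\section{Nested LDPC codes on BMS-BMS wiretap channels}

We use the ensemble of \cite[Construction 3.1]{PB}, with the numbers of layers rounded up when they are not integers.

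\begin{construction}
Let $0<R_E\le R_B<1$. Draw $\bfH_E\sim\cG(n,R_E,s)$, and let $\bfH_B$ consist of its first $\lceil(1-R_B)s\rceil$ layers, so that $\bfH_B\sim\cG(n,R_B,s)$. The random pair $\NC(n,R_B,R_E,s)$ is $(\mC_B,\mC_E)=(\ker\bfH_B,\ker\bfH_E)$.
\end{construction}

For the receiver we need the following form of Gallager's coding theorem, which is proved in the appendix.

\begin{lemma}\label{lem:rel}
Let $\cW$ be a BMS channel and let $0<R\le C(\cW)-\gamma$. Assume \eqref{eq:s} and let $\bfH\sim\cG(n,R,s)$. Then $\ee\,P^{\ML}_\cW(\ker\bfH)=O(n^{-2})$.
\end{lemma}

In the next theorem, the upper bound on $\epsilon$ says only that $R_E\le R_B$, without which the ensemble is not defined.

\begin{theorem}\label{thm:main}
Let $\cW_B,\cW_E$ be BMS channels with $C(\cW_E)<C(\cW_B)$, and let $0<\epsilon\le2(C(\cW_B)-C(\cW_E))$. Let $s=s(n)$ be a divisor of $n$ with $a(\epsilon/4)\log n\le s=o(n)$, and let
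\[
(\mC_B,\mC_E)=\NC\big(n,\,C(\cW_B)-\epsilon/4,\,C(\cW_E)+\epsilon/4,\,s\big).
\]
Then $P^{\ML}(\mC_B/\mC_E)$ and $L(\mC_B,\mC_E)$ both have expectation $O(n^{-2})$. Moreover, for any joint distribution of the codes of different lengths, the following hold with probability one:
\begin{enumerate}
\item[$(1)$] $\liminf_{n\to\infty}R(\mC_B,\mC_E)\ge C(\cW_B)-C(\cW_E)-\epsilon/2$;
\item[$(2)$] $\lim_{n\to\infty}P^{\ML}(\mC_B/\mC_E)=0$;
\item[$(3)$] $\lim_{n\to\infty}L(\mC_B,\mC_E)=0$.
\end{enumerate}
If $\cW_B$ is less noisy than $\cW_E$, then with probability one $R(\mC_B,\mC_E)\ge C_s(\cW_B,\cW_E)-\epsilon$ for all large $n$.
\end{theorem}

\begin{proof}
Take $\gamma=\epsilon/4$. Apply Lemma~\ref{lem:leak} and Theorem~\ref{thm:res} to $\bfH_E$ and $\cW_E$, and apply Lemma~\ref{lem:rel} to $\bfH_B$ and $\cW_B$. The nonnegative random variables $L(\mC_B,\mC_E)$, $\Delta(\bfH_E)$, and $P^{\ML}(\mC_B/\mC_E)$ then have expectations $O(n^{-2})$. These expectations are summable over $n$, so all three variables tend to zero almost surely. This proves (2) and (3).

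Let $r_B,r_E$ be the values of $r$ for the two matrices. By \eqref{eq:rank},
\[
R(\mC_B,\mC_E)=\frac{\rank\bfH_E-\rank\bfH_B}n\ge\frac{r_E-r_B-\Delta(\bfH_E)}n\longrightarrow C(\cW_B)-C(\cW_E)-\frac\epsilon2
\]
almost surely. This proves (1), and the last assertion follows from \eqref{eq:Cs}.
\end{proof}

Taking $s=a'\log n$ with $a'\ge a(\epsilon/4)$ gives Theorems 3.5 and 4.2 of \cite{PB}.\footnote{In the statement of \cite[Theorem 4.2]{PB}, the two channels in the less noisy condition are interchanged. We use the intended order, which is the one in \cite[Sec.~1.3]{PB}.} Those theorems assert that, with probability at least $1-\delta$, property (1) holds with $\epsilon$ in place of $\epsilon/2$, property (2) holds, and $\limsup L(\mC_B,\mC_E)/\log^2n\le2a'/\delta$. They also allow $a'$ to depend on $\cW_E$. The second question of \cite{PB}, on irregular ensembles with efficient decoding, is not addressed here.

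\section*{Appendix: Proof of Lemma~\ref{lem:rel}}

We follow the usual route \cite{Gallager,MB}: exclude codewords of low weight, and treat the remaining ones as in a random code. Let $\mC=\ker\bfH$. Since $1-R\ge\gamma>\tau$, we have $\ell b\ge\gamma n$ and $\ell\ge\gamma s\ge3\log n$.

\smallskip
\emph{Minimum distance.} Let $1\le w\le2\tau n$ and $k=\min(w,\lfloor b/32\rfloor)$. Generate a uniform word $\bfy$ of weight $w$ by placing its ones one at a time in uniformly random vacant positions. Each step changes the number of blocks of odd parity by $\pm1$. Call a step a \emph{hit} if it starts with at most $k$ odd blocks and lands in one of them. At least $n/2$ positions are always vacant, so, given the past, a step is a hit with probability at most $2ks/n\le1/16$.

If $F\bfy=0$, then each of the last $k$ steps starts with at most $k$ odd blocks, and at least half of these steps lower the number of odd blocks. Thus at least $k/2$ of the last $k$ steps are hits. A union bound over the set of these hits gives $\Pr(F\bfy=0)\le2^k16^{-k/2}=2^{-k}$. The expected number of nonzero codewords of weight at most $2\tau n$ is therefore at most
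\[
\sum_{w\ge1}\binom nw2^{-\ell w}+2^{nh(2\tau)-\ell\lfloor b/32\rfloor}\le(1+n^{-3})^n-1+2^{-\gamma n/64+\ell}=O(n^{-2}).
\]
Hence the codes with minimum distance at most $2\tau n$ contribute $O(n^{-2})$ to the expected error probability.

\smallskip
\emph{Decoding.} By symmetry we may assume that $0$ is sent. An error then means that $\bpi(c)\ge\bpi(0)$ for some nonzero $c\in\mC$.

First consider $c\in\Gamma$. Two words of weight greater than $(1-\tau)n$ are at distance less than $2\tau n$. So a code with minimum distance greater than $2\tau n$ has at most one nonzero word $c$ in $\Gamma$, and $|c|>n/2$. For this word, Markov's inequality gives
\[
\Pr_{\bfZ_0}\big(\bpi(c)\ge\bpi(0)\big)\le\ee_{\bfZ_0}\sqrt{\bpi(c)/\bpi(0)}=\beta^{|c|}\le\beta^{n/2},\qquad\beta=\int\sqrt{\cW(z|0)\cW(z|1)}\,dz.
\]
Here $\beta<1$ because $C(\cW)>0$.

An error caused by a word $c\notin\Gamma$ implies $\bpi(\mC\setminus\Gamma)\ge\bpi(0)$. Proposition~\ref{prop:switch} gives $\ee\,\bpi(\mC\setminus\Gamma)\le K2^{-r}$. By Markov's inequality and Lemma~\ref{lem:post}(a), such an error has average probability at most
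\[
\Pr(\cT^c)+K2^{-r}\,2^{n(1-C(\cW)+\gamma/2)}\le2^{-\Omega(n)}+2^{-\gamma n/2+o(n)}.
\]
Adding the three contributions proves the lemma. \qed

\end{document}
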